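# The price of unbiasedness in testing against a high-dimensional alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

In a normal linear model with unknown variance, the locally most powerful score test of the global null hypothesis can have power far below its size. We ask how much the level must be raised to remove such bias without giving up any rejection. Suppose there are $d\ge2$ residual degrees of freedom, and let $a<P(\chi^2_d>d)$. We show that every test of size $a$ that is invariant to the scale and sign of the outcome extends to an exactly unbiased, possibly randomized, test of an explicit level $\alpha_d(a)$. This level does not depend on the number of covariates or on their correlations, and no smaller level suffices for all designs and tests. The ratio $\alpha_d(a)/a$ tends to 2 as $d\to\infty$ and behaves as $(2/d)\log(1/a)$ as $a\to0$. For $d=1$ we find the price asymptotically as $a\to0$. For the score test itself, the bound is sharp up to a constant factor in the worst case over designs. The extensions come from an existence proof and are not given in closed form.

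## 1 Introduction

The F-test of the global null hypothesis in linear regression is unbiased, but it has little power when the number of covariates is close to the number of samples. Goeman, van de Geer and van Houwelingen (2006) studied a score test which instead maximizes the average slope of the power function at the null. This test has good power along the large-variance principal components of the design. Along the small-variance components its power can fall below its size. Those authors explained the bias as part of a trade-off that raises average power, and noted that it tends to disappear if the whole design is replicated often enough.

This paper determines how much of that bias can be avoided. We keep the whole critical region of a given test and enlarge it until the test is unbiased. With no residual degrees of freedom this is hopeless, since unbiased tests then have constant power. One might expect little to change if there are thousands of covariates and only two residual degrees of freedom. In fact, for every such design there is an exactly unbiased 5% test which rejects whenever the p-value of the score test is below 0.0085. The same holds for the maximum absolute t-statistic, and for any other statistic invariant to the scale and sign of the outcome. We find the best constant of this kind for every $d\ge2$.

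Earlier work has addressed related questions. Isaacson (1951) and SenGupta and Vermeire (1986) studied locally optimal unbiased tests of several parameters. Moreira and Moreira (2013) maximized weighted average power under constraints such as unbiasedness. Arias-Castro, Candès and Plan (2011) found detection boundaries for weakly correlated designs. Closest in purpose is Preinerstorfer (2018), who adapted the power enhancement of Fan, Liao and Yao (2015) to ratios of quadratic forms. His tests for error correlation have power tending to one as the correlation becomes extreme. We require power at least equal to the level at every alternative, and we know of no earlier bound on the cost of this that is uniform over designs and tests.

We first reduce unbiasedness to a question about average power, and answer it for simple null hypotheses. We then treat unknown variance, which is the main result. Finally we give lower bounds for the score test and compare our findings with the local criterion. Proofs are collected in Section 8.

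## 2 Unbiased extensions

Let $y\sim N(X\beta,\sigma^2I)$, where $X$ is an $n\times p$ matrix of rank $r\ge1$, and put $d=n-r$. We test $H_0:X\beta=0$, with $\sigma$ unknown unless stated otherwise. An intercept can be removed by projection. We allow $p>n$: repeating two rows of a design of full row rank gives $d=2$.

Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the non-zero eigenvalues of $XX'$. Let $z=(z_1,\dots,z_r)'$ hold the coordinates of $y$ along corresponding orthonormal eigenvectors, and write
$$W=y'y-z'z,\qquad T_k=z_1^2+\dots+z_k^2,\qquad T_0=0.$$
In this model, $P$ and $E$ refer to $\beta=0$, $\sigma=1$. Then $z$ is standard normal and independent of $W\sim\chi_d^2$. The score test rejects for large values of
$$S=\frac{y'XX'y}{y'y}=\frac{\sum_i\lambda_iz_i^2}{y'y}.$$

A test is a measurable function of $y$ with values in $[0,1]$. It is *unbiased at level $\alpha$* if its rejection probability is at most $\alpha$ under every null distribution and at least $\alpha$ under every alternative. By continuity, the null rejection probability then equals $\alpha$ for every $\sigma$. A test $\psi$ *extends* $\varphi$ if $\psi\ge\varphi$ almost everywhere. We call $\varphi$ *invariant* if $\varphi(cy)=\varphi(y)$ for all $c\ne0$.

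The case $d=0$ is settled by a classical mixture argument (compare Lehmann and Stein, 1948). If $X\beta$ is given the $N(0,I)$ distribution, then $y\sim N(0,(1+\sigma^2)I)$, which is a null distribution. An unbiased test therefore has average power $\alpha$. Its power function is continuous and at least $\alpha$, so it is constant.

For positive $d$ a strong restriction remains.

**Lemma 1 (Curvature of an unbiased test).** *Let $\psi$ be unbiased at level $\alpha$, and put $H_i(\psi)=E[\psi(z_i^2-1)]$. Then*
$$H_i(\psi)\ge0,\qquad \sum_{i=1}^rH_i(\psi)=E[\psi(d-W)]\le\alpha d. \tag{1}$$
*If $\psi$ extends $\varphi$, then for $0\le k\le r$ and all real $x$,*
$$(d+k-x)\,\alpha\ \ge\ E[\varphi\,(T_k+W-x)_+]-E(x-T_k-W)_+. \tag{2}$$

The $H_i$ are the second derivatives of the power function at the null along the principal components. When $r$ is much larger than $d$, an unbiased test must therefore have an almost flat power function in almost all of these directions. The region added to $\varphi$ has to achieve this in all those directions together, and it must also repair the power far from the null.

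## 3 From average power to unbiasedness

Give the alternative a prior distribution, and let $f$ be the marginal likelihood ratio. The average power of $\psi$ is $E[\psi f]$. The worst test of size $a$ for this prior rejects where $f$ is smallest, and the best way to extend it is to reject also where $f$ is largest. If this restores average power $\alpha$ for every prior, then one extension works for all alternatives. The next lemma gives a sufficient condition.

**Lemma 2 (Extension criterion).** *Let $P$ be any probability measure, $\mathcal F$ a convex set of probability densities with respect to $P$, and $0<a<\alpha<1$. Suppose that for each $f\in\mathcal F$ there are numbers $t_1<t_2$ and a convex function $M$, defined on an interval containing $t_1$, $t_2$ and almost all values of $f$, such that:*

*(i) $P(f\le t_1)=a$, $P(f>t_2)=\alpha-a$ and $M(t_1)>M(t_2)$;*

*(ii) $M(f)$ is integrable and $E[M(f)\mid C^c]\le E[M(f)]$, where $C=\{t_1<f\le t_2\}$.*

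*Then every test $\varphi$ with $E\varphi\le a$ has an extension $\psi$ with $E\psi=\alpha$ and $E[\psi f]\ge\alpha$ for all $f\in\mathcal F$.*

Our bounds come from the classical unbiased two-sided test of a variance. Let $Q_d(x)=P(\chi_d^2\ge x)$, and let $g_d$ be the $\chi^2_d$ density. For $0<a<Q_d(d)$ put $c_2=Q_d^{-1}(a)$. Let $c_1$ be the unique point of $(0,d)$ with $c_1g_d(c_1)=c_2g_d(c_2)$, and define
$$\alpha_d(a)=a+P(\chi_d^2<c_1).$$
Since $E[W-d;\,W>x]=2xg_d(x)$, this choice gives
$$E\bigl[W\mid W\notin[c_1,c_2]\bigr]=d. \tag{3}$$

Without nuisance parameters, known inequalities supply the function $M$.

**Theorem 1 (Simple null hypotheses).**

*(i) In the linear model with known $\sigma$, every test of size at most $a<1/2$ has an extension that is unbiased at level $2a$.*

*(ii) Suppose the null distribution has a log-concave density on $\mathbb R^n$, and the alternatives have likelihood ratios $\exp\{\theta'y-K(\theta)\}$ with $\theta\ne0$. Then every test of size at most $a<1/e$ has an extension that is unbiased at level $\alpha_2(a)$.*

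*Neither level can be lowered in general.*

Theorem 1 is a short step from existing ideas. Kwapień (1994) and Paouris and Valettas (2018) used the inequality of Ehrhard (1983) to compare the two tails of a convex function of a normal vector. Separation arguments like the one behind Lemma 2 have been used to find distributions on a given set that are dominated in the convex order by a normal or log-concave law. See Hua, Song and Tudose (2026, Section 5), who credit Talagrand, and Ercan (2026). The testing problem also calls for a sharp bound on the density of the dominated distribution.

## 4 Unknown variance

When $\sigma$ is unknown, invariant tests are functions on a sphere, and the factor 2 is no longer enough. Our main result gives its replacement.

**Theorem 2 (The price of unbiasedness).** *Let $d\ge1$ and $0<a<Q_d(d)$.*

*(i) If $d\ge2$, then for every design with $d$ residual degrees of freedom, every invariant test of size at most $a$ has an invariant extension that is unbiased at level $\alpha_d(a)$.*

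*(ii) If $d=1$, the same holds at any level $\alpha\in(a,1)$ satisfying*
$$2a\log(e/a)+2(\alpha-a)^2\le\alpha.$$

*(iii) Let $\alpha<\alpha_d(a)$. For every design with $d$ residual degrees of freedom and sufficiently large rank, some invariant test of size $a$ has no extension, invariant or not, that is unbiased at level $\alpha$.*

To prove the upper bounds we condition on $z$ and average over a random threshold for $W$. For a continuous function $h:\mathbb R^r\to[0,\infty)$, define
$$\langle h\rangle_\nu=Q_\nu^{-1}\bigl\{E\,Q_\nu(h(z))\bigr\}.$$
This is the fixed threshold that an independent $\chi^2_\nu$ variable exceeds as often as it exceeds $h(z)$.

**Lemma 3 (Averaging a threshold).** *Let $\nu\ge2$. Suppose the continuous non-negative functions $h,h_0,h_1$ satisfy*
$$h\Bigl(\frac{x_0+x_1}2\Bigr)\le\tfrac12h_0(x_0)+\tfrac12h_1(x_1)+\tfrac14\|x_0-x_1\|^2 \tag{4}$$
*for all $x_0,x_1\in\mathbb R^r$. Then $\langle h\rangle_\nu\le\frac12\langle h_0\rangle_\nu+\frac12\langle h_1\rangle_\nu$.*

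For $\nu=2$ this is a case of the Prékopa–Leindler inequality. Our proof adapts the heat equation method by which Borell (2003) proved Ehrhard's inequality.

**Lemma 4 (Size of the price).** *For $0<a<Q_d(d)$ and $L=\log(e/a)$,*
$$2a\le\alpha_d(a)\le2a\bigl(1+\sqrt{L/d}+L/d\bigr).$$
*For fixed $d$, $\alpha_d(a)\sim(2/d)\,a\log(1/a)$ as $a\to0$.*

The price is thus close to a doubling of the level once $d$ is large compared with $\log(1/a)$, however small $d$ is compared with $p$.

For $d=1$, put $x=2a\log(e/a)$. If $x\le1/8$, part (ii) allows $\alpha=x+8x^2$. This is asymptotic to $\alpha_1(a)$, so parts (ii) and (iii) agree to first order as $a\to0$.

**Table 1.** *The largest size $a$ at which every invariant test, for every design, has an extension that is unbiased at level 0.05 (to four decimals).*

| $d$ | 1 | 2 | 5 | 10 | 20 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $a$ | between 0.0034 and 0.0052 | 0.0085 | 0.0134 | 0.0165 | 0.0189 | 0.0250 |

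Theorem 2 also applies to unions of critical regions. One unbiased test can therefore retain all rejections of the score test, the F-test and the maximum t-test, provided their sizes sum to at most $a$.

## 5 The price for the score test

The test used to prove Theorem 2(iii) rejects for *small* values of the F-statistic. One might hope that a sensible test is much cheaper to repair, especially if we only ask to retain its power. This is not so for the score test, even with equicorrelated covariates.

Fix $0<\rho<1$. In a *block design*, $X'X$ is block diagonal with $k$ blocks of size $m$. Each block has ones on the diagonal and $\rho$ elsewhere, and $n=km+d$.

**Theorem 3 (Lower bound for the score test).** *Let $d\ge1$ and $0<a<1/2$. In a block design, let $\alpha^*_{k,m}$ be the infimum of the levels of unbiased tests whose power is at least that of the size $a$ score test at every alternative. Then*
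$$\liminf_{m\to\infty}\alpha^*_{1,m}\ge a\Bigl\{1+\frac{Q_1^{-1}(a)}{d+1}\Bigr\},\qquad \liminf_{k\to\infty}\,\liminf_{m\to\infty}\alpha^*_{k,m}\ge2a.$$

Recall that $Q_1^{-1}(a)\sim2\log(1/a)$. For $d\ge2$ and $a<Q_d(d)$, the worst-case level needed to match the score test is therefore within universal constant factors of
$$a\Bigl\{1+\frac{\log(1/a)}d\Bigr\}.$$
The ratio of our upper bound to our lower bound tends to 1 as $d\to\infty$, and to $(d+1)/d$ as $a\to0$.

## 6 Local power of unbiased tests

Goeman et al. (2006) judged a test by its *average slope*. This is the derivative in $\tau^2$, at zero, of the average power against $\beta=\tau\xi$, with $\xi$ uniform on the unit sphere. The best unbiased test by this criterion is obtained by soft-thresholding the eigenvalues.

**Theorem 4 (Locally optimal unbiased test).** *Let $d\ge1$ and $0<\alpha<1$. There is a $t\in(0,\lambda_1)$ for which the test that rejects when*
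$$\sum_{i=1}^r(\lambda_i-t)_+z_i^2>tW \tag{5}$$
*has size $\alpha$. This test is unbiased, and for every $\sigma$ it has the largest average slope among tests unbiased at level $\alpha$. In block designs with $d$ fixed, the ratio of its average slope to that of the size $\alpha$ score test tends to zero as $m\to\infty$ and then $k\to\infty$.*

By the local criterion, then, unbiasedness can be arbitrarily expensive. This does not conflict with Theorem 2. The power function of the extension starts at $\alpha>a$, so it can be nearly flat at the null and still lie above that of the size $a$ score test.

The local criterion can in fact select a very poor unbiased test. In block designs with large $m$, the threshold $t$ exceeds $1-\rho$, so (5) rejects for large $T_k/W$. Take an alternative on the first $k$ components with $\|X\beta\|^2/\sigma^2=\delta\sqrt{2k}$, for fixed $\delta>0$. Since $T_k/k\to1$ in probability, the power of (5) tends to $\alpha$ in the iterated limit. The power of the size $a$ score test tends to $\Phi\{\delta-\Phi^{-1}(1-a)\}$, which is close to one for large $\delta$. Its unbiased extension does at least as well.

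## 7 Discussion

In the normal linear model, the bias of an invariant test of the global null can be removed at a cost in level that stays bounded as the dimension grows, provided at least one residual degree of freedom is available. At a sufficiently small size, a single replicated observation is enough. For $d\ge2$ the worst-case cost is exactly that of making a one-sided chi-square test of a variance into an unbiased two-sided one.

Some questions remain. We have not found the exact price for $d=1$ at a fixed size, or the exact worst case for the score test alone. A test that is scale invariant but not sign invariant is covered only after passing to $\max\{\varphi(y),\varphi(-y)\}$, which may double its size. Finally, the extensions may be randomized, and we have no formula or efficient algorithm for them. The theorems show what such a construction can achieve.

## 8 Proofs

**Proof of Lemma 1.** The null rejection probability is $\alpha$ for every $\sigma$. Differentiating at $\sigma=1$ gives $E[\psi(y'y-n)]=0$, which is the equality in (1). The upper bound follows from $W\ge0$. At $\sigma=1$, the power as a function of the mean of $z_i$ has a minimum at zero, where its second derivative is $H_i(\psi)$. Hence $H_i(\psi)\ge0$.

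It follows that $E[\psi(T_k+W-d-k)]=-\sum_{i>k}H_i(\psi)\le0$. Thus $(d+k-x)\alpha\ge E[\psi(T_k+W-x)]$. Use $\psi\ge\varphi$ where $T_k+W>x$, and $\psi\le1$ elsewhere, to obtain (2). ∎

**Proof of Lemma 2.** Fix $f\in\mathcal F$, and let $\ell$ be the affine function that agrees with $M$ at $t_1$ and $t_2$. By convexity, $M\le\ell$ between these points and $M\ge\ell$ elsewhere. By (ii),
$$\ell(E[f\mid C^c])\le E[M(f)\mid C^c]\le E[M(f)\mid C]\le\ell(E[f\mid C]).$$
Since $\ell$ is strictly decreasing, $E[f\mid C]\le E[f\mid C^c]$. Hence $E[f\mid C]\le Ef=1$.

Let $\mathcal A$ be the set of functions $\omega$ with $0\le\omega\le1-\varphi$ and $E\omega=1-\alpha$. It is convex and weak-star compact in $L^\infty(P)$. The function $(1-\varphi)1\{f\le t_2\}$ has expectation at least $1-\alpha$. So a multiple $\omega$ of it, with factor at most one, lies in $\mathcal A$. For this $\omega$,
$$E[\omega(f-t_1)]\le E[f-t_1;\,C]\le(1-\alpha)(1-t_1).$$
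Thus for each $f\in\mathcal F$, the weak-star closed set
$$\mathcal A_f=\{\omega\in\mathcal A:E[\omega f]\le1-\alpha\}$$
is non-empty.

Suppose $\mathcal A_{f_1}\cap\dots\cap\mathcal A_{f_N}$ were empty. Then the compact convex set $\{(E[\omega f_j])_{j\le N}:\omega\in\mathcal A\}$ would be disjoint from $(-\infty,1-\alpha]^N$. Strict separation gives weights $w_j\ge0$, summing to one, with $\sum_jw_jE[\omega f_j]>1-\alpha$ for all $\omega\in\mathcal A$. This makes $\mathcal A_f$ empty for $f=\sum_j w_jf_j$, a contradiction.

By compactness, some $\omega$ lies in every $\mathcal A_f$. Take $\psi=1-\omega$. ∎

**Proof of Theorem 1.** We use two inequalities for convex sets $K_0,K_1$ of positive probability. If $P$ is standard normal, then
$$\Phi^{-1}P(\tfrac12K_0+\tfrac12K_1)\ge\tfrac12\Phi^{-1}P(K_0)+\tfrac12\Phi^{-1}P(K_1)$$
(Ehrhard, 1983). If $P$ has a log-concave density, the same holds with $\log$ in place of $\Phi^{-1}$ (Prékopa, 1971).

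In (i) we may take $\sigma=1$. In both cases, let $\mathcal F$ consist of the finite mixtures of likelihood ratios of alternatives. Each $f\in\mathcal F$ is convex, real analytic and unbounded on $\mathbb R^n$. Its level sets are therefore null sets, so $G(t)=P(f\le t)$ is continuous and $G(f)$ is uniform. Also,
$$\tfrac12\{f\le s\}+\tfrac12\{f\le t\}\subseteq\{f\le(s+t)/2\}.$$

On the interval where $G>0$, take $M=-\Phi^{-1}\circ G$ in (i) and $M=-2\log G$ in (ii). These functions are monotone and midpoint convex, hence convex. Choose $t_1,t_2$ with $G(t_1)=a$ and $G(t_2)=1-\alpha+a$, where $\alpha$ is the claimed level.

In (i), $M(f)$ is standard normal and $C^c$ corresponds to its two equal tails. In (ii), $M(f)\sim\chi_2^2$ and (3) applies. In both cases condition (ii) of Lemma 2 holds with equality, which gives the extensions.

For sharpness in (i), let $\zeta=\Phi^{-1}(1-a)$ and $\varphi=1\{z_1>\zeta\}$. An unbiased extension has $E[\psi z_1]=0$, so
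$$\zeta\alpha=E[\psi(z_1+\zeta)]\ge E[z_1+\zeta;\,|z_1|>\zeta]=2a\zeta.$$
In (ii), take $y\sim\chi^2_2$ under the null, all $\theta<1/2$, and $\varphi=1\{y>c_2\}$. An unbiased extension has $E[\psi(y-2)]=0$, so
$$(2-c_1)\alpha=E[\psi(y-c_1)]\ge E\bigl[y-c_1;\,y\notin[c_1,c_2]\bigr]=(2-c_1)\alpha_2(a).\qquad∎$$

**Proof of Lemma 3.** For $0<\varepsilon<1$, replace $h$ by $\min(h+\varepsilon,1/\varepsilon)$, and each $h_i(x)$ by $\min\{h_i(x)+\varepsilon+\varepsilon\|x\|^2,\,3/\varepsilon\}$. Condition (4) is preserved. By bounded convergence as $\varepsilon\to0$, it suffices to treat these modified functions.

For $0\le s\le1$ put
$$v(s,x)=Q_\nu^{-1}\bigl\{E\,Q_\nu(h(x+\sqrt s\,z))\bigr\},$$
and define $v_0,v_1$ in the same way. These functions are continuous, take values in $[\varepsilon,3/\varepsilon]$, and are smooth for $s>0$. The function $Q_\nu(v)$ solves the heat equation, and $Q_\nu''(x)/Q_\nu'(x)=(\nu-2)/(2x)-1/2$. Hence
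$$\partial_sv=\tfrac12\Delta v-\tfrac14\|\nabla v\|^2+\frac{\nu-2}4\,\frac{\|\nabla v\|^2}{v}, \tag{6}$$
and likewise for $v_0$ and $v_1$. For $s<1$ define
$$D(s,x_0,x_1)=v\Bigl(s,\frac{x_0+x_1}2\Bigr)-\tfrac12v_0(s,x_0)-\tfrac12v_1(s,x_1)-\frac{\|x_0-x_1\|^2}{4(1-s)}.$$
We claim that $D\le0$.

At $s=0$ this is (4). Moreover $v\le1/\varepsilon$, whereas $v_i(s,x)\to3/\varepsilon$ uniformly in $s$ as $\|x\|\to\infty$. So $D<0$ when $(x_0,x_1)$ lies outside a fixed compact set.

Suppose $D$ is positive somewhere with $s\le s_0<1$. Then $e^{-s}D$ attains a positive maximum over $[0,s_0]\times\mathbb R^{2r}$, at a point with $s>0$. At this point $\partial_sD\ge D>0$. Write $g=\nabla v$ and $w=(x_0-x_1)/(1-s)$. The first-order conditions in $x_0$ and $x_1$ give
$$\nabla v_0=g-w,\qquad\nabla v_1=g+w.$$
The second-order condition for a common translation of $x_0$ and $x_1$ gives $\Delta v\le\frac12\Delta v_0+\frac12\Delta v_1$.

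Now compute $\partial_sD$ from (6). The Laplacian terms contribute at most zero. The middle terms contribute $\|w\|^2/4$, which cancels the derivative of the last term of $D$. Therefore
$$\partial_sD\le\frac{\nu-2}4\Bigl\{\frac{\|g\|^2}v-\frac{\|g-w\|^2}{2v_0}-\frac{\|g+w\|^2}{2v_1}\Bigr\}.$$
The right side is at most zero, because $(g,v)\mapsto\|g\|^2/v$ is convex and $D>0$ implies $v>(v_0+v_1)/2$. This contradiction proves the claim.

Take $x_0=x_1=0$ and let $s\uparrow1$ to finish. ∎

**Proof of Theorem 2.** *Likelihood ratios.* Put $u=z/\|y\|$, and let $\mu$ be the mean of $z/\sigma$ under an alternative. An invariant test $\psi$ has power
$$e^{-\|\mu\|^2/2}E[\psi\cosh(\mu'z)].$$
Under $P$, the length $\|y\|$ is independent of $y/\|y\|$. The power therefore equals $E[\psi f_\mu(u)]$, where
$$f_\mu(u)=e^{-\|\mu\|^2/2}\sum_{j=0}^\infty\frac{E\|y\|^{2j}}{(2j)!}\,(\mu'u)^{2j}. \tag{7}$$
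The series converges for all $u\in\mathbb R^r$. We shall apply Lemma 2 on the $\sigma$-field of invariant events, with $\mathcal F$ the set of finite mixtures of the $f_\mu$ with $\mu\ne0$.

Fix $f\in\mathcal F$. It is a non-constant, convex, real analytic function with minimum $f(0)$. Since $d\ge1$, $u$ has a density in $\mathbb R^r$. So $G(t)=P\{f(u)\le t\}$ is continuous, $U=G(f(u))$ is uniform, and $f(u)>f(0)$ almost surely.

*Convexity.* The function $(z,\eta)\mapsto(\mu'z)^2/\eta$ is non-negative and convex for $\eta>0$, and so are its positive integer powers. By (7), $f(z/\sqrt\eta)$ is therefore jointly convex in $(z,\eta)$.

For $t>f(0)$, the set $\{f\le t\}$ is closed and convex, with zero in its interior. Its Minkowski functional $N_t$ is finite and continuous, and for $\eta>0$,
$$f(z/\sqrt\eta)\le t\iff\eta\ge N_t(z)^2.$$
Thus $N_t(z)^2$ is the infimum of $\eta$ over a convex set of triples $(t,z,\eta)$. It follows that $N_t(z)^2$ is jointly convex in $(t,z)$. Put
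$$h_t(z)=\max\{N_t(z)^2,\|z\|^2\}-\|z\|^2.$$
This function is non-negative, continuous in $z$ and non-increasing in $t$. Because $h_t(z)+\|z\|^2$ is jointly convex, the triple $h_{(s+t)/2},h_s,h_t$ satisfies (4).

By Lemma 3, for every $\nu\ge2$ the monotone function $t\mapsto\langle h_t\rangle_\nu$ is midpoint convex, and hence convex, on $(f(0),\infty)$. Since $\|y\|^2=\|z\|^2+W$, we also have
$$G(t)=P\{W\ge h_t(z)\}=E\,Q_d(h_t(z)). \tag{8}$$
For the level $\alpha$ in question, write $b=\alpha-a$ and choose $t_1<t_2$ with $G(t_1)=a$ and $G(t_2)=1-b$.

*Part (i).* Take $M(t)=\langle h_t\rangle_d$. By (8), $M=Q_d^{-1}\circ G$. Hence $M(f)\sim\chi_d^2$, $M(t_1)=c_2$ and $M(t_2)=c_1$. Up to a null set, $C^c=\{M(f)\notin[c_1,c_2]\}$. By (3), Lemma 2 applies.

*Part (ii).* Take $M(t)=\langle h_t\rangle_2$. Since $G(t_1)<G(t_2)$, the functions $h_{t_1}\ge h_{t_2}$ differ with positive probability, so $M(t_1)>M(t_2)$.

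We have $Q_1(x)\le Q_2(x)=e^{-x/2}$. Also $s\mapsto Q_1(-2\log s)$ is convex on $(0,1]$, since its derivative $(-\pi\log s)^{-1/2}$ is increasing. By (8) and Jensen's inequality,
$$Q_1(M(t))\le G(t)\le e^{-M(t)/2}.$$
Consequently
$$Q_1^{-1}(U)\le M(f)\le-2\log U.$$
So $M(f)$ is integrable and $E[M(f)]\ge1$. Moreover,
$$E[M(f);\,C^c]\le\Bigl(\int_0^a+\int_{1-b}^1\Bigr)(-2\log s)\,ds\le2a\log(e/a)+2b^2\le\alpha.$$
Thus $E[M(f)\mid C^c]\le1\le E[M(f)]$, and Lemma 2 applies.

*Part (iii).* Let $\varphi_r$ be the size $a$ test that rejects for large $rW/z'z$. As $r\to\infty$, $z'z/r\to1$, so $\varphi_r-1\{W>c_2\}\to0$ in probability. Apply (2) with $k=0$ and $x=c_1$. By (3), its right side tends to
$$E\bigl[W-c_1;\,W\notin[c_1,c_2]\bigr]=(d-c_1)\alpha_d(a).$$
Since $c_1<d$, inequality (2) fails for large $r$ if $\alpha<\alpha_d(a)$. ∎

**Proof of Lemma 4.** Put $b(a)=\alpha_d(a)-a$, so that $b(0+)=0$. Differentiating $E[d-W;\,W<c_1]=E[W-d;\,W>c_2]$ with respect to $a$ gives
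$$b'(a)=\frac{c_2-d}{d-c_1}.$$
The definition of $c_1$ says that $d=(c_2-c_1)/\log(c_2/c_1)$. This logarithmic mean lies between $\sqrt{c_1c_2}$ and $(c_1+c_2)/2$. Hence $1\le b'(a)\le c_2/d$.

Laurent and Massart (2000, Lemma 1) show that $Q_d(d+2\sqrt{dx}+2x)\le e^{-x}$ for $x>0$. Therefore
$$c_2\le d+2\sqrt{d\log(1/a)}+2\log(1/a).$$
The average of $\log(1/s)$ over $0<s<a$ is $L$. Integrating the bounds on $b'$, with Jensen's inequality for the square root, gives the two inequalities of the lemma.

Finally, (3) gives $d\,\alpha_d(a)\ge ac_2$, and $c_2\sim2\log(1/a)$ as $a\to0$. Together with the upper bound, this proves the asymptotic statement. ∎

**Proof of Theorem 3.** We first show, by the argument of Stein (1956), that a test $\psi$ with at least the power of the score test must extend it.

Write $\Lambda=\operatorname{diag}(\lambda_i)$, and let $A=\{z'\Lambda z>t\,y'y\}$, with $t>0$, be the critical region. For $y_0\in A$ with coordinates $z_0$, consider
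$$B=\{y:2z'\Lambda z_0-z_0'\Lambda z_0>t\,y'y\}.$$
This set contains $y_0$, and it lies in $A$ because $(z-z_0)'\Lambda(z-z_0)\ge0$. It is an open ball with centre $XX'y_0/t$, which is a non-zero vector of the form $X\beta$. Countably many such balls cover $A$.

Suppose $\psi<1$ on a subset of $A$ of positive measure. Then the same holds within one such ball, of radius $R$ say, and hence within a concentric ball of radius $R'<R$. Take the mean of $y$ at the centre and let $\sigma\to0$. The acceptance probability of $\psi$ is at least a positive constant times $\sigma^{-n}e^{-R'^2/(2\sigma^2)}$. That of the score test is at most
$$Q_n(R^2/\sigma^2)=e^{-\{R^2+o(1)\}/(2\sigma^2)}.$$
For small $\sigma$ this contradicts the assumption on the power. So $\psi$ extends the score test, and (2) applies if $\psi$ is unbiased.

In a block design, $k$ eigenvalues equal $1-\rho+m\rho$ and the other non-zero eigenvalues equal $1-\rho$. Thus, in probability as $m\to\infty$,
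$$S=1-\rho+\frac{m\rho T_k-(1-\rho)W}{y'y}\ \longrightarrow\ 1-\rho+\frac{\rho T_k}{k}. \tag{9}$$
The score test therefore converges in probability to $1\{T_k>Q_k^{-1}(a)\}$, and we may pass to this limit on the right side of (2).

For $k=1$, take $x=0$ and write $c=Q_1^{-1}(a)$. The limit of the right side is
$$E[T_1+W;\,T_1>c]=a(d+1)+2cg_1(c)\ge a(d+1+c),$$
because $Q_1(c)\le2g_1(c)$. This proves the first bound.

For the second, let $\zeta=\Phi^{-1}(1-a)>0$, take $x=d+k-\zeta\sqrt{2k}$, and divide (2) by $\sqrt{2k}$. The left side is $\zeta\alpha$. The variables $(T_k-k)/\sqrt{2k}$ have unit variance and converge in distribution to a standard normal $Z$. As $k\to\infty$, the right side therefore tends to
$$E[Z+\zeta;\,Z>\zeta]-E(-\zeta-Z)_+=2a\zeta.\qquad∎$$

**Proof of Theorem 4.** The size of (5) is $P\{\sum_i(\lambda_i/t-1)_+z_i^2>W\}$. It decreases continuously from one to zero on $(0,\lambda_1)$, so $t$ exists. Call the resulting test $\varphi^*$. It is unbiased because $z_1^2,\dots,z_r^2,W$ are independent, each $z_i^2$ is stochastically smallest at mean zero, and the distribution of $W$ does not depend on $\beta$.

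By rescaling we may take $\sigma=1$. A Taylor expansion shows that the average slope of a test $\psi$ is $\sum_i\lambda_iH_i(\psi)/(2p)$. Put $w_i=\max(\lambda_i,t)$. Then $\varphi^*$ rejects exactly when $\sum_iw_iz_i^2-t\,y'y>0$, so it maximizes $E[\psi(\sum_iw_iz_i^2-t\,y'y)]$ over all tests.

Every test unbiased at level $\alpha$ has $E\psi=\alpha$ and $E[\psi\,y'y]=n\alpha$. For such a test, (1) gives
$$\sum_i\lambda_iH_i(\psi)\le\sum_iw_iH_i(\psi)\le\sum_iw_iH_i(\varphi^*)=\sum_i\lambda_iH_i(\varphi^*).$$
The last equality holds because $\varphi^*$ does not involve $z_i$ when $\lambda_i\le t$. This proves optimality.

By (1), $\lambda_1^{-1}\sum_i\lambda_iH_i(\varphi^*)\le\alpha d$. Now let $\varphi$ be the size $\alpha$ score test in a block design. It is independent of $y'y$, so
$$\sum_i\lambda_iH_i(\varphi)=m\rho\operatorname{Cov}(\varphi,T_k)-(1-\rho)\operatorname{Cov}(\varphi,W).$$
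By (9), this quantity divided by $\lambda_1$ tends to $E[T_k-k;\,T_k>Q_k^{-1}(\alpha)]$ as $m\to\infty$. By the central limit theorem the limit grows as a positive multiple of $\sqrt k$. The ratio of the slopes therefore tends to zero. ∎
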